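# The Price of Finding Pure Nodes in Dense Overlap Graph Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ray, Ghaderi, Sanghavi and Shakkottai showed that overlapping communities can be recovered by finding pure nodes and removing communities one at a time. We ask how much of the graph any method must read. Suppose the two edge probabilities are constants, and each of $K$ communities on $n$ nodes has at least $\gamma$ pure nodes and at least $\beta\ge\gamma$ nodes outside any other given community. Let $\beta=\lceil n^b\rceil$ with $0<b<1$, and let $\gamma$ be at least a large multiple of $\log n$. For bounded $K\ge3$, we show that $n+n^2/(\beta\gamma)$ adjacency queries are necessary and sufficient, up to logarithmic factors. Under the planted clique conjecture at all constant densities, a polynomial-time algorithm needs $n^{3-o(1)}/(\beta^2\gamma)$ queries, even if it chooses them adaptively, and cannot succeed at all when $b<1/2$. For $b>1/2$, a sampled form of successive removal attains this bound, up to logarithmic factors and an additive term $nK$.**

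## I. Introduction

In many networks a node can belong to several communities. Ray, Ghaderi, Sanghavi and Shakkottai [1] study a simple model of this situation. Two nodes are joined with probability $p$ if they have a community in common, and with probability $q<p$ otherwise. Their algorithm relies on *pure nodes*, which lie in exactly one community. It finds some pure nodes by their low degrees, uses them as a reference set to identify a community, removes that community, and repeats.

Two quantities govern the method: the number $\gamma$ of pure nodes per community, and the separation $\beta$ between communities. For dense graphs with boundedly many communities, [1] allows $\beta$ of order $n^{2/3}$ and $\gamma$ of order $\log n$. With logarithmically many pure nodes it reports a running time of $O(nK\log^3n)$, which is far below the size of the graph. That count leaves out the computation of the degrees. It is natural to ask whether the degrees can be bypassed, so that the whole task takes nearly linear time.

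We show that they cannot. One must inspect about $n/\gamma$ nodes to meet a pure node. Detecting a degree deficit of order $\beta$ takes about $(n/\beta)^2$ queries per node. Under the planted clique conjecture, no polynomial-time algorithm improves on the product of these two numbers by a power of $n$.

The difficulty is adaptivity. An algorithm might use a cheap first stage to shortlist promising nodes, and measure only their degrees. We prove that every query-saving algorithm yields such a shortlist in a planted clique instance. We then prove that a shortlist containing even one clique vertex, if it is polynomially shorter than random guessing requires, suffices to detect the clique.

**Contributions:** All results concern constant $p,q$ and access through adjacency queries. Exact parameter ranges are given in Section III.

- Under the planted clique conjecture at all constant densities, and for $\beta=\lceil n^b\rceil$, we prove a lower bound of $n^{3-o(1)}/(\beta^2\gamma)$ queries for adaptive polynomial-time algorithms. It holds with three communities.
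- For $\beta\gtrsim\sqrt{n\log n}$ and $\gamma\gtrsim\log n$, we give a polynomial-time algorithm with $\tilde O(nK+n^3/(\beta^2\gamma))$ queries.
- Without computational assumptions, we show that the query complexity for bounded $K\ge3$ and $\log n\lesssim\gamma\le\beta\le n/10$ is $\tilde\Theta(n+n^2/(\beta\gamma))$.

**Related work:** Guarantees for overlapping communities in a fully observed graph appear in [1]–[4]. Balcan et al. [5] prove planted clique hardness for a different notion of community. Clustering from noisy pair queries is studied in [6] for disjoint clusters and in [7] for overlapping ones.

The closest work concerns a single clique or dense subgraph of size $\kappa$. Rácz and Schiffer [8] show that about $(n/\kappa)^2$ adaptive queries are necessary and sufficient to detect a planted clique. Our unconditional bounds adapt their ideas. Degree sampling gives efficient detection with about $(n/\kappa)^3$ queries [9], [10]. Evidence that this is optimal is given in [9] for non-adaptive rectangular query patterns, and in [11] for non-adaptive low-degree tests. We know of no earlier matching bound for adaptive polynomial-time algorithms, either there or in the model of [1].

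Our reduction borrows the random assignment of nodes to source vertices from [12] and edge cloning from [13]. Amplification through random induced subgraphs is used by Hirahara and Shimizu [14]. Nagda and Raghavendra [15] also separate low and high Fourier degrees in a planted clique reduction. Our Lemma 1 needs relative concentration for an event of polynomially small probability, and it ends with a spectral test in the style of [16].

**Basic notations and definitions:** The graph has node set $V=[n]$ and adjacency matrix $A$. The communities $V_1,V_2,\dots$ cover $V$, and $U_k$ is the set of pure nodes of $V_k$. We write $d_R(v)$ for the number of edges from $v$ to $R$, and $\delta=p-q$. A *query* reveals one entry of $A$. The graph is drawn once, so repeating a query gives nothing new.

Algorithms know $p,q,K,\beta,\gamma$ and may toss coins of any required bias. Their time and query budgets hold on every input. Implied constants may depend on $p,q$ and other fixed parameters, and a tilde hides powers of $\log n$. "With high probability" means with probability $1-o(1)$.

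**Organization:** Section II describes the algorithms that match our lower bounds. Section III states the results, Section IV proves them, and Section V concludes.

## II. Algorithm Description

### A. Successive removal on a sample

Put $r=\lceil24\delta^{-2}\log n\rceil$. A set $R$ *accepts* a node $v$ if $d_R(v)\ge|R|(p+q)/2$. This is the membership test of [1]. Algorithm 1 runs the removal scheme of [1] on a random sample $S$. Its subroutine $Select$ sees only the edges between $S$ and a second sample $Q$.

**Algorithm 1** $SampleAndRemove(s,m,Select)$

1. Draw disjoint uniformly random sets $S,Q\subset V$ of sizes $s,m$. Query all of $S\times Q$.
2. Set $S'\leftarrow S$ and $j\leftarrow0$.
3. While $S'\neq\emptyset$:
   - set $j\leftarrow j+1$ and $R_j\leftarrow Select(S')$;
   - set $\widehat V_j\leftarrow\{v\in V\setminus Q: R_j\text{ accepts }v\}$;
   - set $S'\leftarrow S'\setminus\widehat V_j$.
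4. For each $j$, let $R_j^*$ be the $r$ lowest-numbered nodes of $S$ that lie in $\widehat V_j$ and in no other $\widehat V_i$.
5. For each $j$, add to $\widehat V_j$ the nodes of $Q$ accepted by $R^*_j$. Output the sets $\widehat V_j$.

The algorithm aborts if a step cannot be carried out or if it exceeds its budget.

### B. Selecting reference sets

**Fast selection.** Take $s=\lceil2nr/\gamma\rceil$ and $m=\lceil216\,\delta^{-4}(n/\beta)^2\log n\rceil$. Define
$$\hat\beta=\frac{m\beta}{2n},\qquad \xi_{uw}=\frac{A_{uw}-q}{\delta},\qquad \Delta(u,v)=\sum_{w\in Q}\xi_{uw}(1-\xi_{vw}).$$
Scan $S'$ in increasing order of $d_Q$, breaking ties by node number. Place each node $v$ in a bucket whose first node $u$ has $\Delta(u,v)<\hat\beta/2$. If there is none, open a new bucket. Return the first bucket that reaches size $r$.

**Exhaustive selection.** Take $s=\lceil16Knr/\gamma\rceil$ and $m=\lceil10nr/\beta\rceil$. For an $r$-set $P\subset S$, let $Q(P)$ be the set of nodes of $Q$ that $P$ accepts. Return a set $R\subset S'$ of size $8Kr$ that minimizes
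$$\operatorname{score}(R)=\max_{P,P'\subset R,\ |P|=|P'|=r}|Q(P)\cup Q(P')|,$$
breaking ties by a fixed rule.

## III. Main Results

### A. Conditions

**Model.** Fix $0<q<p<1$. For integers $\gamma\le\beta$, let $\mathcal C(K,\beta,\gamma)$ be the class of instances with at most $K$ communities that satisfy the following.

(B1) Edges are independent. A pair has probability $p$ if some community contains it, and $q$ otherwise.

(B2) $|V_k\setminus V_l|\ge\beta$ for all $k\ne l$.

(B3) $|U_k|\ge\gamma$ for all $k$.

An algorithm *recovers* the class if, for all large $n$ and every instance in it, it outputs the exact family of communities with probability at least $1/2$.

**Three-community instances.** Let $\beta\le n/10$. Partition $V$ into fixed sets $X_1,X_2,Y_1,Y_2,U_3$. Take $|Y_i|=\lfloor n/6\rfloor$ and $|U_3|=\gamma$, and divide the remaining nodes as evenly as possible between $X_1$ and $X_2$. Then $|X_i|\ge n/4$ for large $n$. Put $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$. Given hidden sets $U_i\subset X_i$ and $B_i\subset Y_i$ for $i=1,2$, define
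$$V_1=(X\setminus U_2)\cup(Y\setminus B_1),\quad V_2=(X\setminus U_1)\cup(Y\setminus B_2),\quad V_3=Y\cup U_3. \tag{1}$$
The pure sets are $U_1,U_2,U_3$. The pairs with probability $q$ are those in $X\times U_3$ and the *hidden pairs*
$$(U_1\times B_1)\cup(U_1\times U_2)\cup(U_2\times B_2).$$
For $i=1,2$ we have $V_{3-i}\setminus V_i\supseteq B_i$, $V_3\setminus V_i\supseteq B_i$ and $V_i\setminus V_3\supseteq X_i$. So (1) lies in $\mathcal C(3,\beta,\gamma)$ whenever $|U_i|\ge\gamma$ and $|B_i|\ge\beta$.

**Planted clique.** Let $G(N,\rho)$ be the Erdős–Rényi graph. Let $G(N,\rho,\kappa)$ be the same graph with a clique added on a uniformly random $\kappa$-set.

(PC$_\rho$) For every constant $0<a<1/2$, no randomized polynomial-time test distinguishes $G(N,\rho)$ from $G(N,\rho,\lfloor N^a\rfloor)$ with both error probabilities tending to zero.

This is conjectured for every constant $\rho\in(0,1/2]$; see [12], [13].

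### B. Results

If a fraction $1/L$ of the vertices lie in the clique, a random list needs about $L$ entries to contain one of them. The first lemma says that a polynomially shorter list contradicts (PC$_\rho$).

**Lemma 1** *Fix $\rho\in(0,1/2]$ and $\eta\in(0,1/10]$. Put*
$$\kappa=\lfloor N^{\frac{1-\eta}{2-\eta}}\rfloor,\quad L=N/\kappa,\quad M=4\lceil L^{2-2\eta}\rceil,\quad \mu=M/L,\quad \ell=L^{1-2\eta}. \tag{2}$$
*Suppose a randomized procedure, running in time polynomial in $N$, maps every graph on $[M]$ to a list of at most $\ell$ vertices. Suppose that for all large $N$ and every integer $j\in[\mu/2,2\mu]$, its list meets the planted clique of $G(M,\rho,j)$ with probability at least $1/3$. Then (PC$_\rho$) is false.*

Our main theorem turns a query-saving recovery algorithm into such a procedure.

**Theorem 1** *Fix $0<q<p<1$, a rational $b\in(0,1)$ and $\varepsilon>0$. Let $\beta=\lceil n^b\rceil$. Let $\gamma=\gamma(n)\le\beta$ tend to infinity and be computable in time polynomial in $n$. There is a constant $\rho\in(0,1/2]$ such that (PC$_\rho$) implies the following.*

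*(i) No polynomial-time algorithm recovers $\mathcal C(3,\beta,\gamma)$ with at most $n^{3-\varepsilon}/(\beta^2\gamma)$ adaptive queries.*

*(ii) If $b<1/2$, no polynomial-time algorithm recovers $\mathcal C(3,\beta,\gamma)$.*

*One may take $\rho=1/2$ if $(1-p)/(1-q)$ is close enough to $1$ in terms of $b$ and $\varepsilon$.*

Part (ii) is the familiar planted clique barrier, and it falls out of the same proof. The main content is part (i), which the next theorem matches. Below, $C_0$ is a sufficiently large constant depending on $p,q$.

**Theorem 2** *If $\beta\ge C_0\sqrt{n\log n}$ and $\gamma\ge C_0\log n$, then Algorithm 1 with fast selection recovers every instance of $\mathcal C(K,\beta,\gamma)$ with high probability. It makes*
$$O\!\left(nK\log n+\frac{n^3\log^2n}{\beta^2\gamma}\right)$$
*queries. Its number of arithmetic operations is bounded by the same expression plus $O(K^2(n/\beta)^2\log^2n)$.*

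With unlimited computation, the answer changes.

**Theorem 3** *(i) Let $K\ge3$, $1\le\gamma\le\beta\le n/10$ and $K\gamma\le n/2$. Every algorithm that recovers $\mathcal C(K,\beta,\gamma)$ makes $\Omega(nK+n^2/(\beta\gamma))$ queries.*

*(ii) If $\beta\ge\gamma\ge C_0K\log n$, then Algorithm 1 with exhaustive selection recovers every instance of $\mathcal C(K,\beta,\gamma)$ with high probability. It makes $O(K^2n\log n+Kn^2\log^2n/(\beta\gamma))$ queries.*

**Remark 1** *Assume (PC$_\rho$) for all constant $\rho$. Let $\beta,\gamma$ be as in Theorem 1, with $b>1/2$, $\gamma\ge C_0\log n$ and $3\le K\le n/(2\gamma)$. By Theorems 1 and 3(i), no polynomial-time algorithm improves the query bound of Theorem 2 by a power of $n$. If also $K^2\le n/\gamma$, the same holds for its running time.*

**Remark 2** *The bounds $n^2/(\beta\gamma)$ and $n^{3-\varepsilon}/(\beta^2\gamma)$ use only instances (1) with $O(\gamma)$ pure nodes in total. For $\beta=o(n)$, their smallest community has $(1/3+o(1))n$ nodes. They therefore satisfy conditions (A1)–(A3) of [1] once $\beta\ge C_0\sqrt{n\log n}$ and $\gamma\ge C_0\log n$.*

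### C. Performance Comparison

The table gives the optimal exponents of $n$ for bounded $K\ge3$, $\beta=\lceil n^b\rceil$ with $1/2<b<1$, and $\gamma=n^{c+o(1)}\ge C_0K\log n$. Its last column is the dense setting in Remark 2 of [1].

| Resource | Exponent | $b=2/3,\ c=0$ |
|---|---|---|
| Queries, unlimited time (unconditional) | $\max(1,\,2-b-c)$ | $4/3$ |
| Queries, polynomial time (conditional) | $\max(1,\,3-2b-c)$ | $5/3$ |
| Running time (conditional) | $\max(1,\,3-2b-c)$ | $5/3$ |

- The $O(nK\log^3n)$ time of [1] cannot be extended to include reading the adjacency matrix, and this conclusion is unconditional. Our lower bounds do not apply when the degrees are supplied free of charge.
- In dense graphs, (A2) of [1] asks for $\beta\gtrsim n\sqrt{\log n/\min(\alpha,n-2\alpha)}$, where $\alpha$ is the smallest community size. Theorem 2 needs only $\beta\gtrsim\sqrt{n\log n}$. By Theorem 1(ii), the exponent $1/2$ is conditionally optimal.

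## IV. Proofs

We use the inequalities of Hoeffding and Chernoff, which also hold for sampling without replacement [17]. In particular, a binomial or hypergeometric variable with mean at least $2x$ is below $x$ with probability at most $e^{-x/4}$.

We also use hypercontractivity [18, Theorem 10.21]: if $f$ has degree at most $D$ in independent Bernoulli$(\rho)$ variables and $a\ge2$, then $\|f\|_a\le c\|f\|_2$, where $c=c(a,D,\rho)$. Let $g$ take values in $[0,1]$, and let $g^{\le D}$ be its orthogonal projection onto degree at most $D$. Hölder's inequality gives
$$\|g^{\le D}\|_2^2=\langle g,g^{\le D}\rangle\le c\,\|g\|_{a/(a-1)}\|g^{\le D}\|_2 .$$
Since $g^{a/(a-1)}\le g$, it follows that
$$\|g^{\le D}\|_2^2\le c^2(\mathbb Eg)^{2-2/a}. \tag{3}$$

### Proof of Lemma 1

*Proof:* By (2),
$$N=\Theta(L^{2-\eta}),\quad \kappa=\Theta(L^{1-\eta}),\quad \mu=\Theta(L^{1-2\eta}),\quad \tau:=M/N=\Theta(L^{-\eta}).$$
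We construct a test between $G(N,\rho)$ and $G(N,\rho,\kappa)$. This suffices because $(1-\eta)/(2-\eta)<1/2$.

*The test.* Let $H$ be the input graph. For a vertex $v$, choose a uniformly random $M$-set $J$ containing $v$. Label $J$ by $[M]$ uniformly at random, and run the procedure on $H[J]$. Let $\sigma(v)$ be the probability, given $H$, that $v$ is listed. A uniformly random $M$-set contains $v$ with probability $\tau$, so
$$\sum_v\sigma(v)\le\ell/\tau. \tag{4}$$
With $O(\mu^2\log N)$ runs per vertex, we obtain estimates $\hat\sigma(v)$ that with high probability all have error at most $1/(40\mu)$. Let
$$W=\{v:\hat\sigma(v)\ge3/(40\mu)\}.$$
When the estimates are this accurate, $W$ contains every vertex with $\sigma(v)\ge1/(10\mu)$. It contains only vertices with $\sigma(v)\ge1/(20\mu)$, so (4) gives
$$|W|\le20\mu\ell/\tau=20\kappa\ell=:w.$$

Let $\bar H$ have entries $H_{ij}-\rho$ off the diagonal and zeros on it. The test reports a clique if $|W|\le w$ and the principal submatrix $\bar H_W$ has operator norm at least $\kappa/5$.

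*No clique is planted.* Fix a set $W_0$ of size at most $w$. Its unit sphere has a $1/4$-net of size at most $9^w$. The norm $\|\bar H_{W_0}\|$ is at most twice the maximum of $|x^\top\bar H_{W_0}x|$ over this net. For each unit vector $x$, Hoeffding's inequality gives
$$\mathbb P(|x^\top\bar H_{W_0}x|\ge\kappa/10)\le2e^{-\kappa^2/100}.$$
A union bound over all $W_0$ and all net points bounds the error by $2(9(N+1))^we^{-\kappa^2/100}$. This tends to zero, since $\ell\log N=o(\kappa)$.

*A clique is planted.* Condition on its vertex set $C$, and fix $v\in C$. We claim that
$$\mathbb P\big(\sigma(v)<1/(10\mu)\big)=o(1). \tag{5}$$
Call $J\ni v$ *regular* if $|J\cap C|\in[\mu/2,2\mu]$. A random $J\ni v$ is regular with high probability. For regular $J$, let $g_J(H)$ be the probability that $v$ is listed and has the smallest label among the listed clique vertices. This probability is over the labeling and the coins of the procedure. For other $J$, set $g_J=0$. Then $g:=\mathbb E_Jg_J$ satisfies $g\le\sigma(v)$.

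For regular $J$, the randomly labeled graph $H[J]$ has law $G(M,\rho,|J\cap C|)$. By symmetry among its clique vertices, $\mathbb E_Hg_J$ equals the probability that the list meets $C$, divided by $|J\cap C|$. Hence
$$\frac1{6\mu}\le\mathbb E_Hg_J\le\frac2\mu\quad\text{for regular }J,\qquad \mathbb E_Hg\ge\frac{1-o(1)}{6\mu}. \tag{6}$$

The pairs not contained in $C$ are independent Bernoulli$(\rho)$ variables. Expand in their orthonormal product basis, which is indexed by sets $F$ of such pairs. Let $V(F)$ be the set of endpoints of $F$. The coefficient $\hat g_J(F)$ vanishes unless $V(F)\subset J$. By Cauchy–Schwarz, for nonempty $F$,
$$\hat g(F)^2\le\mathbb P_J(V(F)\subset J)\;\mathbb E_J\hat g_J(F)^2\le\tau^{|V(F)|-1}\,\mathbb E_J\hat g_J(F)^2 .$$
Set $D=(1+\lceil3/\eta\rceil)^2$. The factor $\tau^{|V(F)|-1}$ is always at most $\tau$. If $|F|>D$, then $|V(F)|\ge\sqrt D$, and the factor is $O(L^{-3})$. Parseval's identity, (3) with $a=4/\eta$, and (6) now give
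$$\operatorname{Var}g\le\tau\,\mathbb E_J\|g_J^{\le D}\|_2^2+O(L^{-3})=O\big(L^{-\eta}\mu^{-2+\eta/2}+L^{-3}\big)=o(\mu^{-2}).$$
The last step uses $\mu\le L$. Chebyshev's inequality and (6) prove (5).

By (5) and Markov's inequality, $|W\cap C|\ge\kappa/2$ with high probability. In that case $\|\bar H_W\|\ge(1-\rho)(\kappa/2-1)\ge\kappa/5$. So the test reports a clique with high probability. ∎

### Proof of Theorem 1

*Proof:* Let $\mathcal A$ be an algorithm contradicting (i) or (ii), with query budget $T$. We may assume that it never repeats a query. Choose a positive rational $\eta\le\min(\varepsilon/7,1/10)$. If $b<1/2$, require also that $(1-b)(2-3\eta)>1$. Put
$$z=\lceil4/\eta\rceil,\qquad t=z^2,\qquad \rho=\min\left\{\frac12,\Big(\frac{1-p}{1-q}\Big)^t\right\}.$$
This choice also gives the last sentence of the theorem. We build the procedure required by Lemma 1.

*Step 1: parameters.* Given $N$, use the notation (2) and set $n=\lceil(40L)^{1/(1-b)}\rceil$. Then $n$ is polynomial in $N$, and
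$$1/L=(40+o(1))\beta/n. \tag{7}$$
Let $h=\lceil L^{2-3\eta}\rceil$. In case (i), let $T_*=\lceil L^{3-6\eta}\rceil$. Since $n\ge L$,
$$T\gamma/\beta\le n^{3-\varepsilon}/\beta^3=O(L^{3-\varepsilon})=o(T_*). \tag{8}$$
In case (ii), let $T_*=n^2$, and note that $h>n$ for large $N$. In both cases $T_*\le h^2$.

*Step 2: cloning.* Let $H$ be the input graph on $[M]$. We call its pairs *entries*. Let $\mathsf P$ and $\mathsf Q$ be the laws of $t$ independent Bernoulli$(p)$ bits and $t$ independent Bernoulli$(q)$ bits, respectively. The choice of $\rho$ gives $\mathsf P\ge\rho\mathsf Q$ pointwise.

Independently for each entry, draw $t$ bits, called its *clones*. Use the law $\mathsf Q$ if the entry is an edge, and $(\mathsf P-\rho\mathsf Q)/(1-\rho)$ otherwise. If $H\sim G(M,\rho,j)$, then given the clique $C$, all clones of all entries are independent. They are Bernoulli$(q)$ for entries inside $C$, and Bernoulli$(p)$ for all other entries.

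*Step 3: the procedure.* Split $[M]$ into four equal parts, one for each of $X_1,X_2,Y_1,Y_2$. Independently map each $v\in X\cup Y$ to a uniform vertex $\phi(v)$ of its part. Declare every node of $Y$ *active*, and each node of $X$ active independently with probability $\gamma/\beta$. These choices are not shown to $\mathcal A$.

Run $\mathcal A$ with the following bookkeeping.

- A query is *relevant* if both ends are active and it lies in $X_1\times Y_1$, $X_1\times X_2$ or $X_2\times Y_2$.
- A node becomes *heavy* once it has taken part in $h$ relevant queries.
- A relevant query $\{u,v\}$ with no heavy end at the time it is asked is *charged* to the entry $\{\phi(u),\phi(v)\}$.

Answer a charged query with the next unused clone of its entry. Answer a query in $X\times U_3$ with a fresh Bernoulli$(q)$ bit. Answer every other query with a fresh Bernoulli$(p)$ bit.

Stop at the first of the following events, breaking ties in the order listed.

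(S1) An entry is charged for the $(t+1)$-st time. List its two vertices.

(S2) The number of relevant queries reaches $T_*$. Choose one of them uniformly, and list the images of its ends.

(S3) $\mathcal A$ halts. If some node of $X$ lies in exactly one output community, list the image of one such node.

In every case, also list the images of all heavy nodes.

In case (i), the list has at most $2T_*/h+2=O(L^{1-3\eta})$ vertices. In case (ii), there are no heavy nodes and (S2) cannot occur. So for large $N$ and every input, the list has at most $\ell$ vertices. The running time is polynomial.

*Step 4: comparison with a true instance.* Let $H\sim G(M,\rho,j)$ with $j\in[\mu/2,2\mu]$. With high probability, the fraction of clique vertices in each of the four parts lies in $[1/(3L),3/L]$. Condition on such a clique $C$.

Call a node *planted* if it is active and its image lies in $C$. Let $U_i$ and $B_i$ be the sets of planted nodes in $X_i$ and $Y_i$. Their sizes are binomial. By (7), their means lie in $[2\gamma,50\gamma]$ and $[2\beta,50\beta]$, respectively. Since $\gamma\to\infty$, with high probability they define an instance (1) in $\mathcal C(3,\beta,\gamma)$ with $O(\gamma)$ pure nodes.

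Define an *ideal run* as follows. Draw a graph $G$ from the instance (1), using only the planted sets and fresh randomness. Answer all queries from $G$, and keep the same bookkeeping, stopping rules and list.

Fix $\phi$ and the active set. A relevant query is a hidden pair exactly when its entry lies inside $C$. Until a planted node becomes heavy, every query to a hidden pair is charged. Distinct charged queries receive distinct clones. By Step 2, the simulated answers up to that time are therefore independent and have the same probabilities as in $G$.

The two runs can thus be coupled to agree until they stop or a planted node becomes heavy. In the latter event, both lists meet $C$. Hence the probability that the list meets $C$ is the same in both runs, and we analyze only the ideal run.

Condition on the planted sets, on $G$, and on the coins of $\mathcal A$. This determines the entire query sequence of $\mathcal A$ on $G$. Because $G$ depends on $\phi$ and the active set only through the planted sets, the following facts hold under this conditioning.

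(a) Each unplanted node of $X$ is active with probability at most $\gamma/\beta$.

(b) Given also the active set, the images of the active unplanted nodes are independent. Each is uniform over the non-clique vertices of its part, of which there are at least $M/5$.

*Step 5: the list meets the clique.* We bound the probability of stopping by each rule with a list that misses $C$.

Suppose (S1) occurs at an entry with no vertex in $C$. Then the $t+1$ queries charged to it have only unplanted ends. Condition as in (b). Among the first $T_*$ relevant queries of $\mathcal A$ on $G$, let $F$ consist of those that have two unplanted ends and would be charged if (S1) were ignored. The graph $F$ is fixed by the conditioning. It has at most $h^2$ edges and maximum degree at most $h$.

The $z^2+1$ queries charged to one entry form a bipartite subgraph of $F$. By König's theorem, they contain a star or a matching with $z+1$ edges. Otherwise, $z$ vertices of degree at most $z$ would cover them all.

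The graph $F$ has at most $2h^{z+2}$ such stars. By (b), each maps to a single entry with probability at most $(5/M)^z$. It has at most $h^{2z+2}$ such matchings, and each maps to a single entry with probability at most $(5/M)^{2z}$. The probability of this failure is therefore at most
$$3h^2(5h/M)^z=O(L^{4-6\eta-\eta z})=o(1).$$

Next consider (S2), which arises only in case (i). Every relevant query has an end in $X$. By (a), the expected number of relevant queries with no planted end is at most $T\gamma/\beta$. So the probability that (S2) occurs and selects such a query is at most $T\gamma/(\beta T_*)$. This is $o(1)$ by (8).

Finally, if (S3) occurs and the output is correct, the selected node lies in $U_1\cup U_2$, and its image lies in $C$. The probability that the instance is outside the class or that $\mathcal A$ fails on $G$ is at most $1/2+o(1)$.

The list thus meets $C$ with probability at least $1/2-o(1)$, uniformly in $j$. By Lemma 1, this contradicts (PC$_\rho$). ∎

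The two upper bounds share the following lemma.

**Lemma 2** *Suppose that with high probability $S$, $Q$ and the edges between them have two properties.*

*(P1) $|S\cap U_k|\ge r$ for every $k$.*

*(P2) For every proper subset $I$ of the communities, $Select(S\setminus\bigcup_{k\in I}V_k)$ returns a subset of its argument of size at least $r$, at least $7/8$ of which lies in a single $U_k$.*

*Then Algorithm 1 is correct with high probability.*

*Proof:* Fix a set $R$ with $|R|\ge r$ and $|R\cap U_k|\ge7|R|/8$. The mean of $d_R(v)$ is at least $(q+7\delta/8)|R|-1$ if $v\in V_k$, and at most $(q+\delta/8)|R|$ otherwise. For large $n$, both values are at least $\delta|R|/4$ away from the threshold. So $R$ misclassifies $v$ with probability at most
$$e^{-\delta^2|R|/8}\le n^{-3}. \tag{9}$$

Condition on $S$, $Q$ and the edges between them, and assume (P1) and (P2). Consider the sets $R_j$ that would be selected if every removal were correct. They are fixed by the conditioning, and there is one for each community. The edges from $S$ to $V\setminus Q$ are independent of the conditioning. By (9), with probability at least $1-1/n$ these sets classify all of $V\setminus Q$ correctly. By induction, the actual run then selects exactly these sets.

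In that case, $R_j^*$ consists of the $r$ lowest-numbered nodes of the corresponding $S\cap U_k$. These latter sets depend only on $S$. Applying (9) conditionally on $S$ and $Q$ alone shows that they classify $Q$ correctly with high probability. ∎

### Proof of Theorem 2

*Proof:* For large $C_0$ we have $s+m\le n$. By the Chernoff bound, with high probability
$$|S\cap U_k|\ge r\quad\text{and}\quad|Q\cap(V_k\setminus V_l)|\ge\hat\beta\qquad\text{for all }k\text{ and all }l\neq k. \tag{10}$$
This gives (P1).

Let $Z_u$ be the union of the communities containing $u$. Given $S$ and $Q$, for distinct $u,v\in S$,
$$\mathbb E\sum_{w\in Q}\xi_{uw}=|Q\cap Z_u|,\qquad \mathbb E\,\Delta(u,v)=|Q\cap(Z_u\setminus Z_v)|.$$
Each sum has $m$ independent terms of absolute value at most $\delta^{-2}$. It deviates from its mean by $\hat\beta/3$ or more with probability at most
$$2\exp\big(-\delta^4\hat\beta^2/(18m)\big)\le2n^{-3}.$$
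With high probability no such deviation occurs. Together with (10), this has two consequences. First, every sampled mixed node of $V_k$ has larger $d_Q$ than every node of $S\cap U_k$. Second, two sampled pure nodes satisfy $\Delta(u,v)<\hat\beta/2$ exactly when they belong to the same community.

Let $S'=S\setminus\bigcup_{k\in I}V_k$ with $I$ proper. If a mixed node of $S'$ lies in $V_k$, then $k\notin I$. So all of $S\cap U_k$ lies in $S'$ and precedes that node in the scan. A bucket therefore fills before any mixed node is reached, and it consists of pure nodes of one community. This proves (P2), and Lemma 2 gives correctness.

The algorithm makes at most $sm+nKr$ queries. For the running time, note that a correct removal leaves the unfinished buckets intact. The scan can therefore resume where it stopped. At most $Kr$ nodes are ever placed in buckets, and each needs at most $K$ evaluations of $\Delta$. This costs $O(K^2rm)$ operations. All other work, including sorting, costs $O(sm+nKr)$. ∎

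### Proof of Theorem 3

*Proof of (i):* Let the query budget be $T$. In (1), choose $U_1,U_2,B_1,B_2$ independently and uniformly, with sizes $\gamma,\gamma,\beta,\beta$.

Let $G_0$ be independent of these sets, with edge probability $q$ on $X\times U_3$ and $p$ elsewhere. Obtain $G$ by resampling the hidden pairs with probability $q$. Any fixed pair is hidden with probability at most $28\beta\gamma/n^2$. So the run on $G_0$ queries a hidden pair with probability at most $28T\beta\gamma/n^2$. If it queries none, the runs on $G$ and $G_0$ agree.

The output on $G_0$ is independent of $U_1$, so it is correct with probability $O(1/n)$. Hence
$$1/2\le28T\beta\gamma/n^2+O(1/n),$$
which gives $T=\Omega(n^2/(\beta\gamma))$.

For the other term, fix $K$ disjoint sets of $\gamma$ pure nodes. At least $n/2$ nodes remain. Give each of them an independent, uniformly random, nonempty set of memberships. Each $|V_k\setminus V_l|$ has mean at least $n/8$, so (B2) holds with high probability.

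Every resulting family has probability at most $(2^K-1)^{-n/2}\le2^{-nK/3}$. With its coins fixed, the algorithm has at most $2^T$ possible outputs. Thus $1/2-o(1)\le2^{T-nK/3}$, and $T=\Omega(nK)$.

*Proof of (ii):* Again $s+m\le n$ for large $C_0$. With high probability, $|S\cap U_k|\ge8Kr$ for every $k$, and $|Q\cap(V_k\setminus V_l)|\ge5r$ for all $k\neq l$. In particular, (P1) holds.

With high probability, the following also hold for every $k$ and every $r$-set $P\subset S$.

- If $P\subset V_k$, it rejects fewer than $r$ nodes of $Q\cap V_k$.
- If $P\subset U_k$, it accepts fewer than $r$ nodes of $Q\setminus V_k$.

Indeed, for fixed $P$ these errors are independent over the nodes of $Q$. Each has probability at most $e^{-\delta^2r/2}\le n^{-12}$. A union bound over $k$, $P$ and the $r$ misclassified nodes gives failure probability at most $2Kn^{2r}n^{-12r}=o(1)$.

Let $S'=S\setminus\bigcup_{k\in I}V_k$ with $I$ proper. Suppose $R\subset S'$ has at least $r$ nodes in each of two communities $V_k$ and $V_l$. Then $k\notin I$, and
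$$\operatorname{score}(R)\ge|Q\cap(V_k\cup V_l)|-2r\ge|Q\cap V_k|+3r.$$
On the other hand, any $8Kr$ nodes of $S\cap U_k\subset S'$ have score at most $|Q\cap V_k|+2r$. So $R$ is not a minimizer.

The communities cover $V$, so a minimizer has at least $r$ nodes in some community. We have just shown that this community is unique. Fewer than $Kr$ of the minimizer's $8Kr$ nodes lie in any of the other communities, which proves (P2). Lemma 2 gives correctness, and the number of queries is $O(sm+K^2nr)$. ∎

## V. Conclusion

For dense graphs with polynomial separation $\beta$ above $\sqrt n$, successive removal on a sample reads $\tilde O(nK+n^3/(\beta^2\gamma))$ entries of the adjacency matrix. In the range of Remark 1, and under the planted clique conjecture at all constant densities, no polynomial-time algorithm saves a power of $n$. For boundedly many communities, unlimited computation reduces the second term by a factor of $n/\beta$, up to logarithms, and no more.

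Three questions remain open here. The first is whether density $1/2$ alone implies Theorem 1 for all constants $p>q$. The second is whether the extra term $K^2(n/\beta)^2$ in the running time is necessary. The third is the corresponding trade-off for sparse graphs, where access through adjacency lists is more natural.
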